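# The Smallest Semidefinite Blocks for Robust Two-stage Linear Optimization with Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two-stage linear programs with a bounded first stage and a worst-case mean-CVaR objective. The mean of the random vector lies in a box, and its second moment matrix is bounded above. We ask how small the linear matrix inequalities in an exact reformulation can be, if any finite number of them is allowed. For random costs and bounded polyhedral recourse, order three always suffices, and we characterize the ambiguity sets for which second-order cones suffice for every recourse problem. For random constraints and a bounded dual recourse set, the answer depends on the number $s$ of factors in the technology matrix. Second-order cones suffice if $s=0$, and the best possible order is $s+1$ if $s\ge2$. As a by-product, the spectral norm ball of $m\times d$ matrices, $m>d$, needs order exactly $d+1$.

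**Keywords:** Stochastic programming, robustness, conditional value-at-risk, second-order cone programming, semidefinite extension degree

**MR(2010) Classification** 90C15, 90C22

## 1 Introduction

Consider the distributionally robust two-stage problem

$$\min_{x\in\mathcal X}\{c^Tx+V(x)\},\qquad V(x)=\sup_{\mathbb P\in\mathcal P}\big\{\mathbb E[\mathcal Q(x,\tilde\xi)]+\lambda\,\mathrm{CVaR}_\alpha(\mathcal Q(x,\tilde\xi))\big\},\tag{1.1}$$

where $\mathcal X$ is a nonempty polytope, $\mathcal Q$ is the value of a linear recourse problem, $\lambda\ge0$ and $0<\alpha<1$. The ambiguity set is

$$\mathcal P=\{\mathbb P:\ \mathbb E[\tilde\xi]\in\mathcal B,\ \mathbb E[\tilde\xi\tilde\xi^T]\preceq S\},\qquad \mathcal B=\{u:|u_i-\mu_i|\le\delta_i\text{ for all }i\}.\tag{1.2}$$

Here $S=\gamma_0\Sigma+\mu\mu^T$ and $\delta_i=\gamma_i\sqrt{\Sigma_{ii}}$, with $\Sigma\succ0$, $\gamma_0\ge1$ and $\gamma_i\ge0$.

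This model is due to Ling, Sun, Xiu and Yang (2017) [9]. It adds two features to the model of Bertsimas, Doan, Natarajan and Teo (2010) [3]: an uncertain mean and a random technology matrix. The semidefinite programs of [9] use linear matrix inequalities (LMIs) of order $m+1$ for $m$ random costs, and of order $r+1$ for $r$ random factors in the constraints. We study how far these orders can be lowered.

A *representation* of a convex set $C$ writes it as a projection of the solution set of finitely many linear equations and LMIs. The LMIs are called *blocks*. Let $\operatorname{ord}(C)$ be the least $d\ge1$ for which blocks of order at most $d$ suffice. This is the semidefinite extension degree of Averkov (2019) [2]. Order at most two is equivalent to second-order cone representability. We write $\operatorname{ord}(V)$ for the order of the epigraph of $V$ over $\mathcal X$. A representation may depend on the instance in any way, and no complexity assumption is involved.

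Our results are the following.

- **Random costs, bounded polyhedral recourse (Theorem 2.7).** We always have $\operatorname{ord}(V)\le3$. For $\lambda>0$, order two suffices for every recourse problem if and only if certain explicit faces of $\mathcal B$ meet the ellipsoid $\mathcal E=\{u:u^TS^{-1}u\le1\}$ in polytopes.
- **Random constraints, bounded dual recourse set (Theorem 3.4).** If $s$ factors enter the technology matrix, then $\operatorname{ord}(V)\le\max\{s+1,3\}$. The bound improves to $\max\{s+1,2\}$ if $s=0$ or the mean is known. For all $1\le s\le r$, some instance needs order $s+1$.

Thus the order $m+1$ in [9] can be lowered to three and in general no further, while the order $r+1$ cannot be lowered in general. Each model becomes a second-order cone program when the corresponding added feature is removed. These statements concern the order of the blocks. The number of blocks in our order-reducing constructions need not be polynomial.

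Several authors have sought smaller formulations of moment problems. Ang, Meng and Sun (2014) [1] obtain second-order cone programs after imposing a linear decision rule. Natarajan and Teo (2017) [11] derive reduced semidefinite programs, and our Lemma 3.1 interpolates between their type of formulation and that of [3]. Jiang, Cheng, Pan and Shen (2023) [8] bound the rank of an optimal matrix variable by the number of pieces of the loss. We know of no earlier lower bound on the block order for (1.1).

In convex geometry, Fawzi (2019) [4] proved that the $3\times3$ semidefinite cone has no second-order cone representation. Averkov [2] and Saunderson (2020) [14] extended his obstruction, which is a zero pattern in slack matrices. Scheiderer (2021) [15] showed that closed convex semialgebraic sets in the plane have order at most two. The convex body behind the random-cost model does not contain Fawzi's pattern (Section 4.3). We obtain the pattern in a limit of rescaled slack matrices.

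Section 2 collects the tools and treats random costs. Section 3 treats random constraints. Section 4 gives applications, and Section 5 lists what remains open.

**Notations.** Put $\beta=1-\alpha$ and $k=1+\lambda/\beta$. We write $|\cdot|$ for the Euclidean norm, $A\cdot B=\operatorname{tr}(A^TB)$, $A^+$ for the pseudoinverse, and $\sigma_C$ for the support function of $C$. The empty set counts as a polytope.

## 2 Uncertainty in the objective

We use two standard descriptions of the risk of an integrable random variable $\tilde z$, the formula of Rockafellar and Uryasev [13] and its dual:

$$\begin{aligned}\mathbb E[\tilde z]+\lambda\,\mathrm{CVaR}_\alpha(\tilde z)&=\min_v\big\{\lambda v+\mathbb E\max\{\tilde z,\ k\tilde z-(k-1)v\}\big\}\\&=\max_{0\le\psi\le1,\ \mathbb E\psi=\beta}\mathbb E[k\psi\tilde z+(1-\psi)\tilde z].\end{aligned}\tag{2.1}$$

We also need three facts about representations. A *slack matrix* of $C$ lists the slacks of finitely many valid affine inequalities at finitely many points of $C$. The first fact is the factorization principle of Gouveia, Parrilo and Thomas [6].

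**Lemma 2.1** *Let a nonempty convex set $C$ have a representation with $N$ blocks of order at most $d$. Then the epigraph of $\sigma_C$ has a representation with $N$ blocks of no larger respective orders and one more linear inequality. Every slack matrix of $C$ has entries $\sum_{h=0}^N A_i^h\cdot B_j^h$ with $A_i^h,B_j^h\in\mathbb S^d_+$.*

**Proof.** Restrict the variables to the affine hull of the lifted feasible set. Restrict each block $L_h$ to its range at a relative interior point. The feasible set is unchanged, and the system is now strictly feasible. By conic duality, an affine function is nonnegative on $C$ exactly when it equals $a_0+\sum_hA^h\cdot L_h$ on this affine hull, with $a_0\ge0$ and $A^h\succeq0$. This gives both claims. $\square$

For $d=1$, the next fact is the matrix-fractional construction of Nesterov and Nemirovskii [12]; see also [10].

**Lemma 2.2** *Let $\mathcal C$ be a cone generated by finitely many positive semidefinite matrices. The set of matrices*

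$$\begin{bmatrix}A&G\\G^T&H\end{bmatrix}\succeq0,\qquad A\in\mathcal C,\quad H\in\mathbb S^d,$$

*has order at most $d+1$. Every compact set of positive definite matrices lies in such a cone $\mathcal C$.*

**Proof.** Choose vectors $a_1,\dots,a_J$ such that every $A\in\mathcal C$ is $\sum_jt_ja_ja_j^T$ with $t\ge0$. Impose the polyhedral condition $A\in\mathcal C$ together with

$$A=\sum_jt_ja_ja_j^T,\quad G=\sum_ja_jg_j^T,\quad H=\sum_jH_j,\quad\begin{bmatrix}t_j&g_j^T\\g_j&H_j\end{bmatrix}\succeq0.$$

These conditions imply the LMI, by adding congruent images of the small blocks. Conversely, the LMI gives $G=AF$ and $H\succeq F^TAF$ for some $F$. Take $g_j=t_jF^Ta_j$ and $H_j=t_jF^Ta_ja_j^TF+(H-F^TAF)/J$.

For the last claim, cover the compact set by finitely many cubes of positive definite matrices and take their vertices. $\square$

Call a matrix *$(n,d)$-neighborly* if, possibly after transposition, its rows are indexed by the $d$-subsets $T$ of $\{1,\dots,n\}$, its columns by $j\in\{1,\dots,n\}$, and its entry $(T,j)$ vanishes exactly when $j\in T$. The third fact combines the rescaling argument of [5] with Averkov's Ramsey argument [2].

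**Lemma 2.3** *Suppose that for arbitrarily large $n$, some limit of slack matrices of $C$ is $(n,d)$-neighborly. Then $\operatorname{ord}(C)\ge d+1$.*

**Proof.** Otherwise all slack matrices factor as in Lemma 2.1, with one $N$. For each $h$, a congruence and a compression make $\sum_jB_j^h$ an orthogonal projector whose range contains that of every $A_i^h$. Then $B_j^h\preceq I$, and $\operatorname{tr}A_i^h=\sum_jA_i^h\cdot B_j^h$ is at most the $i$-th row sum. By compactness, limits of slack matrices factor in the same way. So do their transposes.

Write a neighborly limit as $\sum_hA_T^h\cdot B_j^h$. For any index set $T$, put $U_T^h=\sum_{j\in T}\operatorname{range}B_j^h$. Color each $d$-set $T$ by $(\dim U_T^h)_h$. For large $n$, Ramsey's theorem gives a $(d+1)$-set $W$ whose $d$-subsets all have one color.

The space $U_W^h\subseteq\mathbb R^d$ is a sum of at most $d$ of the ranges. It therefore equals $U_T^h$ for some $d$-set $T\subset W$, and by the coloring for all of them. Since $A_T^h$ annihilates $U_T^h$, the entry $(T,j)$ vanishes also for $j\in W\setminus T$. This is a contradiction. $\square$

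Neighborly matrices arise as follows. Given a nonempty open set $O\subseteq\mathbb R^d$, choose $n$ generic points $(p^j,\eta_j)\in O\times\mathbb R$. For a $d$-set $T$, let $\xi_T$ solve $\langle\xi_T,p^j\rangle=\eta_j$ for $j\in T$. Any $d+1$ of the points are linearly independent, so

$$\big[(\eta_j-\langle\xi_T,p^j\rangle)^2\big]_{T,j}\quad\text{is }(n,d)\text{-neighborly}.\tag{2.2}$$

We now turn to the model with random costs $\tilde\xi=\tilde q\in\mathbb R^m$:

$$\mathcal Q(x,q)=\min\{q^Ty:y\in\mathcal Y(x)\},\qquad\mathcal Y(x)=\{y:(x,y)\in\mathcal Y\}.\tag{2.3}$$

Here $\mathcal Y$ is a polytope and $\mathcal Y(x)\ne\emptyset$ for $x\in\mathcal X$. In standard form, this allows free variables and slack variables of zero cost. Section 4.1 gives hard instances that also have $y\ge0$. Put

$$\nu=\lambda\sqrt{\alpha/\beta},\qquad\theta=\frac{1+\lambda}{\sqrt{(1+\lambda)^2+\nu^2}}.\tag{2.4}$$

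Call the face $\{u\in\mathcal B:u_i=\mu_i\pm\delta_i\}$ *restrictive* if $\delta_i\pm\mu_i<\theta\sqrt{S_{ii}}$. In other words, its defining inequality cuts off part of $\theta\mathcal E$.

In the proofs we replace $q$ by $S^{-1/2}q$ and $y$ by $S^{1/2}y$. Then $S=I$ and $\mathcal E$ is the unit ball. The set $\mathcal B$ is given by $2m$ inequalities $w^Tu\le\rho$ with $|w|=1$, and a face is restrictive exactly when its inequality has $\rho<\theta$. Define

$$\mathcal K=\{(u,v):u\in\mathcal B,\ uu^T+vv^T\preceq I\},$$

$$q^1=u+\sqrt{\alpha/\beta}\,v,\qquad q^2=u-\sqrt{\beta/\alpha}\,v,\qquad\Phi_x(u,v)=k\beta\,\mathcal Q(x,q^1)+\alpha\,\mathcal Q(x,q^2).$$

For two recourse vectors $y^1,y^2$, we have $k\beta(q^1)^Ty^1+\alpha(q^2)^Ty^2=u^Tf+v^Tg$, where

$$f=k\beta y^1+\alpha y^2,\qquad g=\sqrt{\alpha\beta}\,(ky^1-y^2).\tag{2.5}$$

**Lemma 2.4** *We have $V(x)=\max_{\mathcal K}\Phi_x$. If a compact convex set $\mathcal K'\subseteq\mathcal K$ contains a maximizer for every $x\in\mathcal X$, then*

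$$V(x)=\min_{y^1,y^2\in\mathcal Y(x)}\sigma_{\mathcal K'}(f,g)\qquad\text{and}\qquad\operatorname{ord}(V)\le\operatorname{ord}(\mathcal K').\tag{2.6}$$

**Proof.** The law with masses $\beta,\alpha$ at $q^1,q^2$ has mean $u$ and second moment $uu^T+vv^T$. By (2.1), its risk is at least $\Phi_x(u,v)$.

Conversely, given $\mathbb P\in\mathcal P$ and $\psi$ as in (2.1), set $q^1=\mathbb E[\psi\tilde q]/\beta$ and $q^2=\mathbb E[(1-\psi)\tilde q]/\alpha$. Jensen's inequality shows that the corresponding $(u,v)$ lies in $\mathcal K$. As $\mathcal Q$ is concave in $q$, it also gives $\mathbb E[k\psi\mathcal Q+(1-\psi)\mathcal Q]\le\Phi_x(u,v)$.

The minimax theorem and Lemma 2.1 now give (2.6). $\square$

**Remark.** Two recourse vectors are needed, as in [3]. The program printed in [9, Theorem 2.1] uses only one and is not exact. For example, take $m=1$, $\mathcal B=\{0\}$, $S=1$, $\lambda>0$ and $\mathcal Y(x)=[1,k]$. Formula (2.6) gives $V=0$, whereas requiring $y^1=y^2$ gives $\nu>0$. Our proofs do not use that program.

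The condition $uu^T+vv^T\preceq I_m$ is equivalent to $[u\ v]^T[u\ v]\preceq I_2$. It therefore holds exactly when there are $Y_i\in\mathbb S^2$ with

$$\sum_{i=1}^mY_i=I_2,\qquad\begin{bmatrix}1&(u_i,v_i)\\(u_i,v_i)^T&Y_i\end{bmatrix}\succeq0,\quad i=1,\dots,m.\tag{2.7}$$

So order three suffices. The next two lemmas decide when it is needed.

**Lemma 2.5** *Let $\lambda>0$. If every restrictive face meets $\mathcal E$ in a polytope, then $\operatorname{ord}(V)\le2$.*

**Proof.** First drop the constraint $u\in\mathcal B$. Let $y_*$ be the point of least norm in $\mathcal Y(x)$. Put $n_*=y_*/|y_*|$, or $n_*=0$ if $y_*=0$, and $\omega=\sqrt{(1+\lambda)^2+\nu^2}$. Taking $y^1=y^2=y_*$ gives

$$\Phi_x(u,v)\le y_*^T\big((1+\lambda)u+\nu v\big)\le\omega|y_*|\qquad\text{whenever }uu^T+vv^T\preceq I.$$

At $(u_*,v_*)=((1+\lambda)n_*,\nu n_*)/\omega$ we have $q^1=kn_*/\omega$ and $q^2=n_*/\omega$. The vector $y_*$ is optimal for both costs, so both inequalities are equalities. The relaxed problem thus has a maximizer with $|u_*|\le\theta$.

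Move along the segment from a maximizer over $\mathcal K$ to $(u_*,v_*)$. By concavity, $\Phi_x\ge V(x)$ on this segment. Consider its last point with $u\in\mathcal B$. Either $u=u_*$, or $u$ lies on a face whose inequality is violated by $u_*$. Such a face is restrictive, because $\rho<w^Tu_*\le\theta$.

Since $\theta<1$, there is a polytope $\mathcal R$ with $\theta\mathcal E\subseteq\mathcal R\subseteq\mathcal E$. Let $\mathcal B'$ be the convex hull of $\mathcal B\cap\mathcal R$ and of the sets $F\cap\mathcal E$, with $F$ restrictive. It is a polytope in $\mathcal B\cap\mathcal E$. We have shown that $\mathcal K'=\{(u,v)\in\mathcal K:u\in\mathcal B'\}$ contains a maximizer for every $x$. This set is described by $u\in\mathcal B'$ and

$$\begin{bmatrix}1&u^T&0\\u&I&v\\0&v^T&1\end{bmatrix}\succeq0.\tag{2.8}$$

The leading block of order $m+1$ is a convex combination of its values at the vertices of $\mathcal B'$. These values are positive semidefinite, since $\mathcal B'\subseteq\mathcal E$. Lemma 2.2 with $d=1$ and Lemma 2.4 finish the proof. $\square$

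**Lemma 2.6** *Let $\lambda>0$, and suppose that $F\cap\mathcal E$ is not a polytope for some restrictive face $F$. Then there are polytopes $\mathcal X,\mathcal Y$ with $\operatorname{ord}(V)=3$.*

**Proof.** *Step 1: a frame.* Let $w^Tu\le\rho$ be the inequality of $F$, with $\rho<\theta$. The hypothesis implies that $\dim F\ge2$ and that $F$ meets both the interior and the complement of $\mathcal E$. Hence $|\rho|<1$, and the relative interior of $F$ contains a unit vector $u_0$.

Take a plane in the affine hull of $F$ through $u_0$ and an interior point of $\mathcal E$. It cuts the unit sphere in a circle. Parametrize the circle by arc length as $u(t)=u_0+te+O(t^2)$. Then $u(t)\in F$ for small $|t|$, and $e$ is orthogonal to $u_0$ and $w$. Write

$$w=\rho u_0+\sqrt{1-\rho^2}\,v_0.$$

The vectors $u_0,v_0,e$ are orthonormal. Put $X_0=[u_0\ v_0]$, and let $q_0^1,q_0^2$ be the costs belonging to $(u_0,v_0)$. Since $\rho<\theta$,

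$$w^T(q_0^1-kq_0^2)=\frac{(1+\lambda)\sqrt{1-\rho^2}-\nu\rho}{\sqrt{\alpha\beta}}>0.\tag{2.9}$$

*Step 2: two recourse vectors.* For $z\in\mathbb R^m$ and $p\in\mathbb R^2$, let $x(z,p)=(y^1,y^2)$ solve (2.5) with $f=w+p_1z$ and $g=p_2z$. Explicitly,

$$ky^1=w+a_1z,\qquad y^2=w+a_2z,\qquad a_1=p_1+\sqrt{\alpha/\beta}\,p_2,\qquad a_2=p_1-\sqrt{\beta/\alpha}\,p_2.$$

If $z=X_0p$, then $z^Tq_0^i=a_i$, and hence

$$k(y^2-y^1)^Tq_0^i=(k-1)w^Tq_0^i-(a_1-ka_2)a_i,\qquad i=1,2.$$

By (2.9) and $k>1$, there are $\tau\in\mathbb R$ and $\Delta>0$ with

$$(k-1)w^Tq_0^2<\tau,\qquad k\tau+\Delta^2<(k-1)w^Tq_0^1.$$

Choose $p^0$ so that $a_2=\tau/\Delta$ and $a_1=ka_2+\Delta$. At $x^0=x(X_0p^0,p^0)$ we then have

$$(y^2-y^1)^Tq_0^1>0>(y^2-y^1)^Tq_0^2.\tag{2.10}$$

*Step 3: the instance.* The first-stage variable is $x=(y^1,y^2)$. Choose cubes $\mathcal X,N_1,N_2$ centered at $x^0,q_0^1,q_0^2$, so small that (2.10) persists on their product. For a large $R$, let

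$$\mathcal Y(x)=\{y:\ \|y\|_\infty\le R,\ \ q^T(y-y^i)\ge0\text{ for every vertex }q\text{ of }N_i,\ i=1,2\}.$$

These constraints are jointly linear in $(x,y)$. By (2.10), both $y^1$ and $y^2$ belong to $\mathcal Y(x)$. Lemma 2.4 therefore gives

$$V(x(z,p))\le\rho+\tfrac12(|z|^2+|p|^2)\qquad\text{if }x(z,p)\in\mathcal X.\tag{2.11}$$

Moreover, $\mathcal Q(x,q)=q^Ty^i$ for $q\in N_i$. Let $X=[u\ v]$ be close to $X_0$, with orthonormal columns and $u\in F$. Then

$$V(x)\ge u^Tf+v^Tg\qquad\text{for all }x\in\mathcal X.\tag{2.12}$$

Thus (2.11) supplies points of the epigraph, and (2.12) supplies valid affine inequalities. The corresponding slack is

$$\tfrac12(|z|^2+|p|^2)-z^TXp=\tfrac12|z-Xp|^2.\tag{2.13}$$

*Step 4: the limit.* Let $O$ be an open neighborhood of $p^0$ on which $x(X_0p,p)$ is interior to $\mathcal X$. Take $(p^j,\eta_j)$ and $\xi_T$ from (2.2) with $d=2$. For small $\varepsilon>0$, put $z^j=X_0p^j+\varepsilon\eta_je$. Obtain $X_T$ by Gram–Schmidt orthonormalization of $u(\varepsilon\xi_{T,1})$ and $v_0+\varepsilon\xi_{T,2}e$, in this order.

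The first column of $X_T$ lies in $F$. Since $u_0,v_0,e$ are orthonormal,

$$X_Tp^j=X_0p^j+\varepsilon\langle\xi_T,p^j\rangle e+O(\varepsilon^2).$$

Multiplied by $2/\varepsilon^2$, the slacks (2.13) therefore converge to the matrix (2.2). As $n$ is arbitrary, Lemma 2.3 gives $\operatorname{ord}(V)\ge3$. Equality follows from (2.7). $\square$

Finally, if $\lambda=0$, Jensen's inequality gives $V(x)=\max_{u\in\mathcal B\cap\mathcal E}\mathcal Q(x,u)=\min_{y\in\mathcal Y(x)}\sigma_{\mathcal B\cap\mathcal E}(y)$, which has order at most two. We have proved the following.

**Theorem 2.7** *Fix $\alpha$, $\lambda$ and the ambiguity set (1.2), and consider the random-cost model (2.3).*

1. *The epigraph of $V$ has a representation by linear constraints and $m$ LMIs of order at most three.*
2. *We have $\operatorname{ord}(V)\le2$ for all $\mathcal X,\mathcal Y$ if and only if $\lambda=0$ or every restrictive face of $\mathcal B$ meets $\mathcal E$ in a polytope.*

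In particular, second-order cones suffice if the mean is known, if $\mathcal B\subseteq\mathcal E$, if $\theta\mathcal E\subseteq\mathcal B$, or if $m\le2$.

## 3 Uncertainty in the constraints

Now let $\tilde\xi=\tilde\zeta\in\mathbb R^r$ and

$$\mathcal Q(x,\zeta)=\min\{q^Ty:A(\zeta)x+Dy=b(\zeta),\ y\ge0\},\tag{3.1}$$

where $A(\zeta)=A_0+\sum_i\zeta_iA_i$ and $b(\zeta)=b_0+\sum_i\zeta_ib_i$. Assume that $\{\pi:D^T\pi\le q\}$ is a nonempty polytope, with $L$ vertices. Then $\mathcal Q$ is the maximum of $\pi^T(b(\zeta)-A(\zeta)x)$ over these vertices. Put

$$s=\dim\operatorname{span}\{A_1,\dots,A_r\}.$$

Since $\mathcal X$ is bounded, $\mathbb E|\mathcal Q|\le C$ uniformly in $x$ and $\mathbb P$. The minimum in (2.1) is attained at an $\alpha$-quantile, which lies in $\mathcal I=[-C/\alpha,C/\beta]$. The minimax theorem on this compact interval gives

$$V(x)=\min_{v\in\mathcal I}\{\lambda v+U(x,v)\},\qquad U(x,v)=\sup_{\mathbb P\in\mathcal P}\mathbb E\max_{1\le\ell\le2L}f_\ell(\tilde\zeta),\tag{3.2}$$

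where the $f_\ell$ are the affine pieces of $\max\{\mathcal Q,k\mathcal Q-(k-1)v\}$.

Suppose that the pieces are written as

$$f_\ell(\zeta)=d_\ell+a_\ell^TP\zeta+t_\ell^TT\zeta.\tag{3.3}$$

Here $d_\ell,a_\ell$ are affine in $(x,v)$, while $P,T,t_\ell$ are constant. We require that $P$ has full row rank and that the vectors $t_\ell=(1,\tau_\ell)$ span their ambient space $\mathbb R^{1+n}$. Two such decompositions are chosen below.

Let $e_0=(1,0,\dots,0)^T$. Introduce variables $z\in\mathbb R$, $w,\eta\in\mathbb R^r$, symmetric matrices $Z,W$, and a matrix $K$. Put $H=T-KP-e_0w^T$, and let $h_1,\dots,h_r$ be the columns of $HS^{1/2}$. Consider the program

$$\min\ z+\sigma_{\mathcal B}(w)+Z\cdot PSP^T+\sum_j\eta_j\tag{3.4}$$

subject to

$$M_\ell:=\begin{bmatrix}Z&-\frac12(a_\ell+K^Tt_\ell)\\-\frac12(a_\ell+K^Tt_\ell)^T&z-d_\ell-t_\ell^TWt_\ell\end{bmatrix}\succeq0,\qquad\ell=1,\dots,2L,\tag{3.5}$$

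$$\begin{bmatrix}W&\frac12h_j\\\frac12h_j^T&\eta_j\end{bmatrix}\succeq0,\qquad j=1,\dots,r.\tag{3.6}$$

**Lemma 3.1** *The optimal value of (3.4)–(3.6) is $U(x,v)$. For every $C_0$, the feasible points with $(x,v)\in\mathcal X\times\mathcal I$ and objective at most $C_0$ form a compact set.*

**Proof.** Take a feasible point and put $J=\frac12(W^{1/2})^+H$. By (3.6), $H=2W^{1/2}J$ and $\operatorname{tr}(JSJ^T)\le\sum_j\eta_j$. Let

$$\varphi(\zeta)=z+w^T\zeta+(P\zeta)^TZP\zeta+|J\zeta|^2.$$

Expanding both sides verifies the identity

$$\varphi(\zeta)-f_\ell(\zeta)=\begin{pmatrix}P\zeta\\1\end{pmatrix}^TM_\ell\begin{pmatrix}P\zeta\\1\end{pmatrix}+|W^{1/2}t_\ell-J\zeta|^2.\tag{3.7}$$

Thus $\varphi\ge\max_\ell f_\ell$. For every $\mathbb P\in\mathcal P$, $\mathbb E\varphi$ is at most the objective. Hence the optimal value is at least $U$.

The program is strictly feasible, so its dual attains the same value. Denote the multipliers of (3.5) and (3.6) by

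$$\begin{bmatrix}S_\ell&m_\ell\\m_\ell^T&p_\ell\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\Gamma_j&-n_j\\-n_j^T&1\end{bmatrix}\succeq0.$$

Put $N=[n_1\cdots n_r]S^{1/2}$ and $\Gamma=\sum_\ell p_\ell t_\ell t_\ell^T$. The dual objective is $\sum_\ell(p_\ell d_\ell+m_\ell^Ta_\ell)+N\cdot T$. The dual constraints are

$$\sum_\ell p_\ell=1,\quad\sum_\ell S_\ell=PSP^T,\quad\sum_\ell t_\ell m_\ell^T=NP^T,\quad N^Te_0\in\mathcal B,\quad\Gamma=\sum_j\Gamma_j.$$

In particular $\Gamma\succeq NS^{-1}N^T$, so $G=\begin{bmatrix}\Gamma&N\\N^T&S\end{bmatrix}\succeq0$.

We realize these numbers as moments. Draw $\ell$ with probability $p_\ell$. Let $\zeta'$ be $m_\ell/p_\ell$ plus independent centered noise of covariance $PSP^T-\sum_{p_\ell>0}m_\ell m_\ell^T/p_\ell$. Then $\chi=(t_\ell,\zeta')$ has second moment $G'=\Pi G\Pi^T$, where $\Pi=\operatorname{diag}(I,P)$.

To $G\Pi^T(G')^+\chi$ add independent centered noise of covariance $G-G\Pi^T(G')^+\Pi G$. The resulting vector has second moment $G$, and $\Pi$ maps it to $\chi$ almost surely. It is therefore of the form $(t_\ell,\tilde\zeta)$ with $P\tilde\zeta=\zeta'$. The vector $\tilde\zeta$ has mean $N^Te_0$ and second moment $S$, so its law is in $\mathcal P$. Also $\mathbb Ef_\ell(\tilde\zeta)$ equals the dual objective. Hence the optimal value is at most $U$.

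For compactness, average (3.7) over a uniform $\ell$ and an independent $\tilde\zeta$ with mean $\mu$ and covariance $\gamma_0\Sigma$. The average of the left side is uniformly bounded above. The second moment matrices of $(P\tilde\zeta,1)$ and $(t_\ell,\tilde\zeta)$ are positive definite. Hence all $M_\ell$, $W$ and $J$ are bounded. This bounds $Z$, $z$ and $H$, and also $K$ because the $t_\ell$ span. Then $w$ is bounded by the definition of $H$, and $\eta\ge0$ is bounded through the objective. $\square$

**Lemma 3.2** *We have $\operatorname{ord}(V)\le\max\{s+1,3\}$. If $s=0$ or $\mathcal B=\{\mu\}$, then $\operatorname{ord}(V)\le\max\{s+1,2\}$.*

**Proof.** Take $C_0>\sup U$, and let $\Omega$ be the compact set of Lemma 3.1. It contains an optimal solution for every $(x,v)$. Adding constraints that hold on $\Omega$ therefore leaves the optimal value unchanged and attained. Together with (3.2), the resulting system represents the epigraph of $V$.

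*The general case.* Choose $P$ with $s$ independent rows so that $A(\zeta)$ depends only on $P\zeta$. Let $g_\ell$ be the part of the slope of $f_\ell$ that comes from $b(\zeta)$; it is constant. Project the vectors $g_\ell-g_1$ orthogonally onto $\ker P$. Let the rows of $T'$ be a basis of the span of these projections, and let $\tau_\ell$ be their coordinates. Let $T$ have first row $g_1^T$ and remaining rows $T'$. The rest of each slope lies in the row space of $P$, and $\tau_1=0$. This gives a decomposition (3.3), and the blocks (3.5) have order $s+1$.

Let $W'$ be $W$ without its first row and column. We claim that $W'\succ0$ at every feasible point. If $y^TW'y=0$, then (3.6) gives $(0,y^T)H=0$. So $T'^Ty$ lies in the row space of $P$. It also lies in $\ker P$, and therefore $y=0$.

On $\Omega$, the matrix $W'$ thus ranges over a compact set of positive definite matrices. Add the constraint $W'\in\mathcal C$, with $\mathcal C$ from Lemma 2.2. Each block (3.6) has only two rows outside $W'$, so it can be replaced by blocks of order three.

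*Known mean.* After centering, $\mathcal B=\{0\}$. Then $w$ occurs only in the first entries of the $h_j$, which become independent free variables. A matrix with one free off-diagonal pair has a positive semidefinite completion exactly when its two maximal specified principal submatrices are positive semidefinite [7]. So each block (3.6) splits into two LMIs, each with one row outside $W'$. Lemma 2.2 replaces them by blocks of order two.

*The case $s=0$.* All slopes $g_\ell$ are now constant, and we use another decomposition. Let the rows of $P$ be a basis of $\operatorname{span}\{g_\ell-g_1\}$, write $g_\ell-g_1=P^Ta_\ell$, and take $t_\ell=1$ and $T=g_1^T$. The blocks (3.6) have order two.

If $y^TZy=0$, then (3.5) gives $y^T(a_\ell+K^T)=0$ for all $\ell$. Since $a_1=0$ and the $a_\ell$ span, $y=0$. Thus $Z\succ0$ on $\Omega$, and Lemma 2.2 replaces (3.5) by blocks of order two. $\square$

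**Lemma 3.3** *For all $1\le s\le r$, $\lambda\ge0$ and $\alpha\in(0,1)$, there is an instance of (3.1) with $\mathcal B=\{0\}$, $S=I$ and $\operatorname{ord}(V)\ge s+1$.*

**Proof.** We use only the first $s$ factors and write $\hat\zeta=(1,\zeta_1,\dots,\zeta_s)^T$. Let $\mathcal G=\{-R,0,R\}^s$ with $R^2=3/(2\beta)$. The first-stage variable is a matrix $M\in\mathbb S^{s+1}$ with entries in $[-1,1]$. Define

$$\mathcal Q(M,\zeta)=\min\{y\ge0:\ y\ge2\hat g^TM\hat\zeta-\hat g^TM\hat g\ \text{ for all }g\in\mathcal G\}.$$

After adding slack variables, this is of the form (3.1). Its dual feasible set is a simplex, and its matrices $A_i$ span a space of dimension $s$.

If $M\succeq0$, then $0\le\mathcal Q(M,\zeta)\le\hat\zeta^TM\hat\zeta$. Taking $v=0$ in (2.1) gives

$$V(M)\le k\operatorname{tr}M\qquad\text{for }M\succeq0.\tag{3.8}$$

No nonzero quadratic polynomial vanishes on $\mathcal G$, so the matrices $\hat g\hat g^T$ span $\mathbb S^{s+1}$. Also $\beta3^{-s}\sum_g\hat g\hat g^T+\alpha e_0e_0^T=I$. For every $\zeta$ in some neighborhood $O$ of the origin in $\mathbb R^s$, there are therefore $p_g>0$ with

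$$\sum_gp_g\hat g\hat g^T+\alpha\hat\zeta\hat\zeta^T=I.$$

The law with masses $p_g$ at $g$ and $\alpha$ at $\zeta$ belongs to $\mathcal P$, and $\sum_gp_g=\beta$. We have $\mathcal Q\ge0$ and $\mathcal Q(M,g)\ge\hat g^TM\hat g$. So (2.1) gives

$$V(M)\ge k\sum_gp_g\hat g^TM\hat g=k\operatorname{tr}M-k\alpha\,\hat\zeta^TM\hat\zeta\qquad\text{for all }M.\tag{3.9}$$

Choose any number of points $\zeta^j\in O$ in general position. For an $s$-subset $T$ of the indices, let $h_T$ be a unit vector orthogonal to $\hat\zeta^j$ for $j\in T$. By (3.8), $(h_Th_T^T,k)$ lies in the epigraph of $V$. The slack of (3.9) for $\zeta^j$ at this point is $k\alpha\langle h_T,\hat\zeta^j\rangle^2$, which vanishes exactly when $j\in T$. Lemma 2.3 applies with $d=s$. $\square$

Lemmas 3.2 and 3.3 together give the result of this section.

**Theorem 3.4** *Consider (3.1), where $\mathcal X$ and the dual recourse set are nonempty polytopes. Fix $\lambda\ge0$, $\alpha\in(0,1)$ and $s\le r$.*

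1. *If $s=0$, then $V$ is second-order cone representable, for every $r$ and every ambiguity set (1.2).*
2. *If $s\ge2$, then $\operatorname{ord}(V)\le s+1$ for all instances, with equality for some instance.*
3. *If $s=1$, then $\operatorname{ord}(V)\le3$. Among instances with known mean, the largest value of $\operatorname{ord}(V)$ is two.*

*In particular, the order $r+1$ in [9, Theorem 3.3] cannot be lowered in general.*

## 4 Applications

### 4.1 Application to uncorrelated costs

Let $\mu=0$, let $\Sigma$ be diagonal, and let $\gamma_i=\gamma$ for $i=1,\dots,m$. After normalization, $\mathcal B=[-\rho,\rho]^m$ with $\rho=\gamma/\sqrt{\gamma_0}$. The faces are restrictive exactly when $\rho<\theta$. Their intersections with the unit ball fail to be polytopes exactly when $m\ge3$ and $1/m<\rho^2<1$. Theorem 2.7 becomes the following.

**Corollary 4.1** *For these ambiguity sets and $\lambda>0$, some instance of (2.3) has no second-order cone representation if and only if $m\ge3$ and*

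$$\frac1m<\frac{\gamma^2}{\gamma_0}<\frac{(1+\lambda)^2}{(1+\lambda)^2+\lambda^2\alpha/(1-\alpha)}.$$

For example, apply the values $\gamma=2.25$, $\gamma_0=12.5$ and $\alpha=0.9$ used in [9] to $m\ge3$ centered uncorrelated costs. Then $\gamma^2/\gamma_0=0.405$. Order three can be necessary at $\lambda=1/2$, where $\theta^2=1/2$. Order two always suffices at $\lambda=1$, where $\theta^2=4/13$.

The hard instances can be taken with $y\ge0$. In Lemma 2.6, let $w$ be the first unit vector and $u_0=(\rho,a,\dots,a)$, where $a=\sqrt{(1-\rho^2)/(m-1)}<\rho$. Since $w^Tq_0^1>0$, we may take $\tau>0$. As $\Delta\to0$, the vector $X_0p^0/a_2$ tends to $(1+\lambda)u_0+\nu v_0$, whose entries are positive because $\rho<\theta$. Hence $y^1,y^2>0$ for small $\Delta$ and small $\mathcal X$, and $y\ge0$ may be added to $\mathcal Y(x)$.

Below the interval, the second-order cone program is small. If $0<\rho^2\le1/m$, the leading block of (2.8) equals

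$$(1-m\rho^2)e_0e_0^T+\sum_{i=1}^m\sum_\pm\frac{1\pm u_i/\rho}{2}(\rho e_0\pm e_i)(\rho e_0\pm e_i)^T,$$

where $e_0,\dots,e_m$ are the unit vectors. The construction of Lemma 2.2 then needs only $2m+1$ blocks of order two.

### 4.2 Application to material ordering and facility location

The refinery example in [9, Section 4.2] has $r=4$ factors, of which $s=2$ enter the technology matrix. By Theorem 3.4, its blocks of order five can be replaced by blocks of order three.

The single facility minimax distance problem in [9, Section 4.4] has two factors per customer and $s=0$. If the facility is confined to a polygon, the problem has an exact second-order cone formulation, for any number of customers and any positive definite $\Sigma$.

### 4.3 Application to the spectral norm

**Corollary 4.2** *For $m>d\ge1$, the ball $\{X\in\mathbb R^{m\times d}:X^TX\preceq I\}$ has order $d+1$. In particular, the spectral norm of $3\times2$ matrices is not second-order cone representable.*

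**Proof.** The upper bound is (2.7) with $d$ columns. For the lower bound, use the valid inequalities $z^TXp\le\frac12(|z|^2+|p|^2)$. With the data of (2.2), take $p=p^j$, $z=(p^j,\varepsilon\eta_j,0)$ and

$$X=\begin{bmatrix}I\\\varepsilon\xi^T\\0\end{bmatrix}(I+\varepsilon^2\xi\xi^T)^{-1/2},\qquad\xi=\xi_T.$$

The columns of $X$ are orthonormal, so the slacks are given by (2.13). Multiplied by $2/\varepsilon^2$, they converge to (2.2). Apply Lemma 2.3. $\square$

The limit is essential here: for $d=2$, no slack matrix of the ball is $(3,2)$-neighborly. To see this, suppose one were. Each of its three inequalities is tight at two distinct points, so up to scaling it has the form $z_i^TXp_i\le1$ with unit vectors $z_i,p_i$. Any two are tight at a common point, which gives $z_i^Tz_j=p_i^Tp_j$. The inequalities are distinct, so the $p_i\in\mathbb R^2$ are pairwise independent. The $z_i$ satisfy the same linear relation as the $p_i$, because their Gram matrices agree. Tightness of two inequalities then forces tightness of the third, a contradiction.

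## 5 Concluding remarks

Under the stated boundedness assumptions, the block order needed for (1.1) is not governed by the total number of random parameters. With random costs it is at most three, and Theorem 2.7 identifies the ambiguity sets for which three is needed. With random constraints, the worst-case order is $s+1$ once $s\ge2$ factors enter the technology matrix.

Two questions remain. For $s=1$ with an uncertain mean, we have not decided whether the worst-case order is two or three. We have also not determined how many cones the second-order cone formulations need in general.
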